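# Augmented Synchronization Detectability of Power Systems: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Yang, Liu, Liu and Hill (arXiv:2106.13166) gives conditions under which a power system approaches its equilibrium set whenever its bus phases and voltages are bounded and their derivatives tend to zero. We show that the theorem is false as printed there, and we give a short proof of a corrected version. For solutions that stay in a compact subset of the operating domain, as the original argument also requires, a single open cover replaces the theory of limit sets and yields a uniform estimate. We then show that, under the printed hypotheses, the conclusion holds if and only if the solution does not escape to infinity or to the boundary of the domain at a positive distance from the equilibria. Thus every true instance of the printed theorem is covered. Finally, for the device models of that paper, with nonzero generation at each flux-decay machine, we prove that non-degenerate solutions with the above voltage behavior are bounded and approach the equilibria in the closure of the domain.

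**Index Terms**—Transient stability, augmented synchronization, detectability, differential-algebraic equations.

## I. Introduction

Transient stability concerns every state of a power system, yet an operator usually sees only frequencies and voltages. When these settle after a disturbance, the grid is taken to have recovered. Yang, Liu, Liu and Hill [1] formalized this inference as *augmented synchronization detectability* (AS-detectability). The notion requires no knowledge of the post-disturbance equilibrium, a viewpoint also pursued in recent work on equilibrium sets [2].

Their main result on AS-detectability is [1, Theorem 3], with a special case [1, Theorem 2] and a compositional form [1, Theorem 4]. The only proof known to us is theirs, which has three stages. A lemma asserts that the states entering the network equations are bounded. The limit-set lemma [3, Lemma 4.1] then supplies a nonempty, compact, invariant set that attracts the solution. Lastly, this set is placed inside a largest invariant set consisting of equilibria. This is the method of Barbashin, Krasovskii and LaSalle, whose connections with outputs and detectability are developed in [4], [5].

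We ask two questions. Can the limit sets be dispensed with? And for exactly which solutions is the theorem true? The second question arises because the boundedness lemma is false, and so are the three theorems as printed. **The literal statement therefore cannot be proved, and we prove a corrected one.** All numbering and all corrections refer to the arXiv text of [1]. We have not examined the journal text.

The contributions are the following.

- We prove the theorem, for solutions staying in a compact subset of the domain, with one nested open cover. Only the basic existence, uniqueness and continuity theory of ordinary differential equations (ODEs) is cited. The proof also bounds the distance to the equilibria uniformly over such solutions. Bounding a state by an output is the idea behind output-to-state stability [6] and norm-observability [7], and the latter is closest to our estimate. Using compactness to make a pointwise property of trajectories uniform is also a familiar device; see, for example, [8].
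- We show that, under the hypotheses printed in [1, Theorems 2 and 3], a non-escape condition is necessary and sufficient for their conclusion. Counterexamples show that it cannot be omitted. For the devices studied in [1], with nonzero generation at flux-decay machines, we prove the missing boundedness directly.

Section II sets up the problem. Section III contains the short proof, and Section IV the exact criterion. Section V gives the counterexamples and treats the devices. Section VI concludes.

*Notations*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathrm{col}$ stacks vectors. Partial Jacobians of $g$ are written $g_{x_2}$ and $g_z$. Convergence to a set $S$ means $\mathrm{dist}(\cdot,S)\to0$, with $\mathrm{dist}(\cdot,\emptyset)=\infty$.

## II. Problem Formulation

### A. Power System Model

The model of [1] is the differential-algebraic system

$$\dot x_1=f_1(x,z),\qquad \dot x_2=f_2(x,z),\qquad 0=g(x_2,z).\tag{1}$$

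The state is $x=\mathrm{col}(x_1,x_2)\in\mathbb R^n$, where the block $x_1$ may be absent. The vector $z=\mathrm{col}(\theta,V)\in\mathbb R^m$ collects the bus phases and voltage magnitudes. The maps $f=\mathrm{col}(f_1,f_2)$ and $g$ are $C^2$ on the whole space, and $g$ takes values in $\mathbb R^m$.

Write $y=(x,z)$, fix an open connected set $\mathcal D\subset\mathbb R^{n+m}$, and put

$$\mathbf G=\{y: g=0\},\qquad \mathcal D_G=\mathcal D\cap\mathbf G,$$

$$\mathcal M=\{y\in\mathcal D_G: f_2(y)=0\},\qquad \mathcal E=\{y\in\mathcal D_G: f(y)=0\}.$$

We keep the two standing assumptions of [1].

**Assumption 1.** The closure $\overline{\mathcal D}$ lies in the open set $\mathcal U=\{y:\det g_z\ne0\}$.

**Assumption 2.** $\mathcal E\neq\emptyset$.

Differentiating the constraint gives

$$g_{x_2}\dot x_2+g_z\dot z=0.\tag{2}$$

Hence, as in [9], the solutions of (1) in $\mathcal U$ are the solutions starting on $\mathbf G$ of the ODE

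$$\dot y=F(y),\qquad F=\mathrm{col}\big(f,\,-g_z^{-1}g_{x_2}f_2\big).\tag{3}$$

The field $F$ is $C^1$ on $\mathcal U$, and it vanishes exactly where $f$ does.

We use two textbook facts about a $C^1$ vector field on an open set [10, Chapter 6].

- **(F1)** Solutions exist and are unique in both time directions. For each $s$, the time-$s$ map $\varphi_s$ has an open domain and is continuous.
- **(F2)** A maximal forward solution that stays in a compact subset of the open set exists for all positive time.

Unless stated otherwise, a *solution* is a maximal forward solution in $\mathcal D_G$, defined on an interval $[0,t_+)$.

### B. Augmented Synchronization Detectability

The following notions are taken from [1].

*Property 1:* $t_+=\infty$, $z(t)$ is bounded, and $\dot z(t)\to0$.

*Property 2:* $y(t)\to\mathcal E$ as $t\to\infty$.

**Definition 1.** A solution is *AS-detectable* if, for that solution, Property 1 implies Property 2.

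**Definition 2.** A solution with $t_+=\infty$ is *non-degenerate*, with bound $L>0$, if along it $g_{x_2}$ has full column rank and $\|g_{x_2}^\dagger g_z\|\le L$. Here $g_{x_2}^\dagger=(g_{x_2}^Tg_{x_2})^{-1}g_{x_2}^T$.

Multiplying (2) by $g_{x_2}^\dagger$, as is done in [1], shows that a non-degenerate solution satisfies

$$\|f_2(y(t))\|=\|\dot x_2(t)\|\le L\|\dot z(t)\|.\tag{4}$$

### C. Problem Statement

Theorems 2 and 3 of [1] together assert the following.

**Statement A.** A non-degenerate solution is AS-detectable provided that:

- **(C1)** if it has Property 1, then $x_1(t)$ is bounded;
- **(C2)** every solution lying in $\mathcal M$ for all $t\ge0$ has $f_1\equiv0$.

Both conditions are vacuous when $x_1$ is absent. By (3), condition (C2) says that the solutions it concerns are constant.

The argument in [1] has two gaps. First, [1, Lemma 1] bounds $x_2$ through the inequality $\|x_2(t)-x_2(0)\|\le L\|z(t)-z(0)\|$. Integrating (4) gives only the arc length $\int_0^t\|\dot z\|$ in place of the chord, and a bounded curve can have infinite length. Second, the limit points of the solution are taken to lie in $\mathcal D$, although they may lie on $\partial\mathcal D$. Section V shows that each gap can defeat the conclusion.

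That argument is therefore valid when the solution stays in a compact subset of $\mathcal D_G$. This leaves two problems.

**Problem 1.** Prove Statement A for such solutions without limit sets.

**Problem 2.** Determine all solutions for which Statement A is true.

## III. Why Detectability Holds on Compact Sets

This section solves Problem 1. The idea is that every non-equilibrium point eventually produces a nonzero value of $f_2$. On a compact set of such points, one threshold detects them all.

### A. A Covering Lemma

For $\mathcal R\subset\mathcal D_G$ and $c>0$, let

$$\mathcal R_c=\{p\in\mathcal R:\|f_2(p)\|\le c\}.$$

**Lemma 1.** Let $\mathcal R$ be closed in $\mathcal D_G$, and suppose that every solution contained in $\mathcal R\cap\mathcal M$ is constant. Then for each compact $K\subset\mathcal D_G\setminus\mathcal E$ there is $c>0$ such that no solution starting in $K$ is contained in $\mathcal R_c$.

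*Proof.* Let

$$U_c=\bigcup_{s\ge0}\varphi_s^{-1}(\mathcal D_G\setminus\mathcal R_c)$$

be the set of points of $\mathcal D_G$ whose solution is not contained in $\mathcal R_c$. These sets are open in $\mathcal D_G$ by (F1), and they grow as $c$ decreases. A point in none of them has its solution in $\mathcal R\cap\mathcal M$, so it belongs to $\mathcal E$. Hence they cover $K$, and by compactness one of them contains $K$. ∎

### B. Non-Degenerate Solutions in a Compact Set

**Theorem 2.** Suppose (C2) holds, and let $\mathcal R\subset\mathcal D_G$ be compact. Then every non-degenerate solution staying in $\mathcal R$ is AS-detectable. More precisely, for each $\varepsilon>0$ there is $c>0$ such that every such solution, with its bound $L$, satisfies for all $t\ge0$

$$L\sup_{s\ge t}\|\dot z(s)\|\le c\quad\Longrightarrow\quad \mathrm{dist}\big(y(t),\mathcal E\cap\mathcal R\big)<\varepsilon.\tag{5}$$

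*Proof.* Solutions contained in $\mathcal R\cap\mathcal M$ are constant by (F2) and (C2). Take $c$ from Lemma 1 for

$$K=\{p\in\mathcal R:\mathrm{dist}(p,\mathcal E\cap\mathcal R)\ge\varepsilon\}.$$

If the left side of (5) holds, then by (4) the solution starting at $y(t)$ is contained in $\mathcal R_c$. Hence $y(t)\notin K$, which proves (5). Under Property 1 the left side holds for all large $t$, and Property 2 follows. ∎

**Remark 1.** Inequality (4) and the two paragraphs above are the whole proof, whether or not $x_1$ is present. The proof in [1] also rests on (F1) and compactness, but it uses them through the limit-set lemma. Here there is no limit set whose existence, invariance and attractivity must be established, and no largest invariant set. In addition, $c$ depends only on the system, $\mathcal R$ and $\varepsilon$, so one threshold serves all solutions.

**Remark 2.** Of the standing assumptions on $\mathcal D$, Lemma 1 and Theorem 2 use only that it is an open subset of $\mathcal U$. They therefore also hold with $\mathcal U$ in place of $\mathcal D$.

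### C. Modular Structured Power Systems

Following [1], call (1) *modular structured* if its differential equations split into subsystems

$$\dot x_{1,i}=f_{1,i}(x_{1,i},x_{2,i},z_i),\qquad \dot x_{2,i}=f_{2,i}(x_{1,i},x_{2,i},z_i),$$

which are coupled only through $g$. Regarding $z_i$ as an input, [1, Theorem 4] imposes two conditions on every subsystem in which $x_{1,i}$ is present:

- **(M1)** if $z_i$ and $x_{2,i}$ are bounded, then so is $x_{1,i}$;
- **(M2)** under any bounded input, a solution with $f_{2,i}\equiv0$ has $f_{1,i}\equiv0$.

Let $\mathcal E^*=\{y\in\overline{\mathcal D}\cap\mathbf G: f(y)=0\}$. This set equals $\mathcal E$ when no equilibrium lies on $\partial\mathcal D$.

**Theorem 3.** In a modular structured system satisfying (M2), every bounded non-degenerate solution with Property 1 converges to $\mathcal E^*$. If (M1) also holds, boundedness need only be assumed for $x_2$.

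*Proof.* Along a solution in $\mathcal U\cap\mathbf G$ with $f_2\equiv0$, the variable $z$ is constant by (3), so (M2) gives $f_1\equiv0$. Thus (C2) holds with $\mathcal U$ in place of $\mathcal D$. Apply Theorem 2 in $\mathcal U$, taking for $\mathcal R$ the closure of the trajectory. This is a compact subset of $\overline{\mathcal D}\cap\mathbf G$, so the equilibria in it belong to $\mathcal E^*$. The last assertion is immediate from (M1) and the boundedness of $z$. ∎

## IV. When Detectability Holds in General

We turn to Problem 2. A solution may approach $\mathcal E$ without staying in a compact set, for instance by drifting along an unbounded continuum of equilibria. To include such solutions, we require compactness only away from $\mathcal E$.

**Definition 3.** Let $\Gamma$ be the closure in $\mathbb R^{n+m}$ of the trajectory of a solution with $t_+=\infty$. The solution is *non-escaping* if, for every $\varepsilon>0$,

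$$K_\varepsilon=\{p\in\Gamma:\mathrm{dist}(p,\mathcal E)\ge\varepsilon\}$$

is a compact subset of $\mathcal D$.

**Theorem 4.** Under (C1) and (C2), a non-degenerate solution with Property 1 has Property 2 if and only if it is non-escaping.

*Proof.* Suppose Property 2 holds. Choose $T$ with $\mathrm{dist}(y(t),\mathcal E)\le\varepsilon/2$ for $t\ge T$. Then $K_\varepsilon$ is a closed subset of the compact set $y([0,T])\subset\mathcal D$.

Conversely, suppose the solution is non-escaping. We check the hypothesis of Lemma 1 for $\mathcal R=\Gamma\cap\mathcal D$, which is closed in $\mathcal D_G$. Let $\bar y$ be a solution contained in $\mathcal R\cap\mathcal M$. Its component $\bar x_2$ is constant, while $x_1$ and $z$ are bounded on $\Gamma$ by (C1) and Property 1. So $\bar y$ stays in a compact subset of $\Gamma\subset\mathcal U$, on which $F$ is bounded.

If $\bar y$ had a finite final time, it would therefore have a limit $q\in\Gamma$ at that time, and $q\notin\mathcal D$ by (F2). Then $q$ lies in no $K_\varepsilon$, so $q\in\overline{\mathcal E}$ and $F(q)=0$. Uniqueness in $\mathcal U$ would force $\bar y\equiv q$, contradicting $\bar y(0)\in\mathcal D$. Hence $\bar y$ exists for all $t\ge0$, and it is constant by (C2).

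Now take $c$ from Lemma 1 for $K=K_\varepsilon$. By (4), for all large $t$ the solution starting at $y(t)$ is contained in $\mathcal R_c$. Thus $y(t)\notin K_\varepsilon$ for all large $t$. Since $\varepsilon$ is arbitrary, Property 2 holds. ∎

**Remark 3.** Non-escape is the only hypothesis added to Statement A, and it follows from the conclusion. Any other hypothesis that repairs Statement A must therefore imply it for the solutions in question. In this sense Theorem 4 has the full strength that the statement can have.

## V. Illustrative Examples

We first show that escape does occur under the printed hypotheses. The counterexamples belong to the class (1), but they are not models of physical devices. We then return to the devices of [1].

### A. Counterexamples to the Printed Statements

Consider the Cornu spiral

$$\sigma(s)=\mathrm{col}\Big(\int_0^s\cos(u^2)\,du,\ \ 1+\int_0^s\sin(u^2)\,du\Big).$$

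It has unit speed, and it converges as $s\to\infty$ because the Fresnel integrals do. Let $x_2\in\mathbb R$, $z\in\mathbb R^2$ and

$$g(x_2,z)=z-\sigma(x_2).$$

Then $g_z=I$, so Assumption 1 holds for every $\mathcal D$. Since $g_{x_2}$ is a unit vector, every solution with $t_+=\infty$ is non-degenerate with $L=1$, and $\|\dot z\|=|\dot x_2|$.

**Example 1.** Let $x_1$ be absent, $\mathcal D=\mathbb R^3$, and

$$\dot x_2=\frac{x_2}{1+x_2^2}.$$

Then $\mathcal E=\{(0,\sigma(0))\}$. The solution with $x_2(0)=1$ satisfies $\ln x_2+x_2^2/2=t+1/2$, so $x_2\to\infty$ and $\dot x_2\to0$. Property 1 holds, and $z(t)$ even converges, but the distance to $\mathcal E$ tends to infinity. This refutes [1, Lemma 1 and Theorem 2].

**Example 2.** Let $x_1\in\mathbb R^2$, $\mathcal D=\mathbb R^5$, and

$$\dot x_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix}x_1,\qquad \dot x_2=\frac{\|x_1\|^2}{1+x_2^2}.\tag{6}$$

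The norm $\|x_1\|$ is constant along solutions, and $f_2=0$ forces $x_1=0$. So (C1) and (C2) hold, with $\mathcal M=\mathcal E=\mathcal D_G\cap\{x_1=0\}$. Viewed as a single subsystem, (6) also satisfies (M1) and (M2).

Take $\|x_1(0)\|=1$ and $x_2(0)=0$. Then $x_2+x_2^3/3=t$, so Property 1 holds. However, the distance to $\mathcal E$ is always at least $1$. This refutes [1, Theorems 3 and 4]. Since $\|\dot x_1\|\equiv1$, even the conclusion $\dot x\to0$ fails.

**Example 3.** Replace the second equation of (6) by $\dot x_2=-x_2\|x_1\|^2$, and let $\mathcal D=\{x_2>0\}$. Again $\mathcal M=\mathcal E=\mathcal D_G\cap\{x_1=0\}$, and (C1) and (C2) hold. A solution with $\|x_1\|\equiv1$ and $x_2=e^{-t}$ is bounded and has Property 1, but it approaches a nonconstant periodic orbit on $\partial\mathcal D$. Thus boundedness alone does not repair [1, Theorem 3], even with $\mathcal E^*$ in place of $\mathcal E$.

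### B. Networks of Inverters and Generators

The examples of [1], including its IEEE 9-bus system, use three dynamic devices. Below, $(\theta,V)$ refers to the terminal bus of the device. All time constants, inertias and reactances, and the gain $k_2$, are positive.

*1) Inverter*, with $x_{2,i}=(P,Q)$:

$$\tau_1\dot P=-P+P^{\rm ref}-d_1(\theta-\theta^{\rm ref}),\qquad \tau_2\dot Q=-Q+Q^{\rm ref}-d_2(V-V^{\rm ref}).$$

*2) Flux-decay generator*, with $x_{1,i}=\omega$ and $x_{2,i}=(\delta,E_q')$:

$$\dot\delta=\omega,\qquad M\dot\omega+D\omega=P^g-P^e,$$

$$T_{d0}'\dot E_q'=-\frac{x_d}{x_d'}E_q'+\frac{x_d-x_d'}{x_d'}V\cos(\delta-\theta)+E^f,$$

$$P^e=\frac{V\sin(\delta-\theta)}{x_d'}\Big(E_q'+\frac{x_d'-x_q}{x_q}V\cos(\delta-\theta)\Big).$$

*3) Classical generator with a proportional-integral regulator*, with $x_{1,i}=(\zeta,\omega)$ and $x_{2,i}=\delta$:

$$\dot\delta=\omega,\qquad \dot\zeta=-k_2\omega,\qquad M\dot\omega+(D+k_1)\omega=P_0^g+\zeta-P^e,$$

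where $P^e=EV\sin(\delta-\theta)/x_d'$ and $E$ is constant.

**Proposition 1.** Suppose every dynamic subsystem of (1) is one of these devices, and $P^g\neq0$ at each flux-decay generator. Then every non-degenerate solution with Property 1 is bounded and converges to $\mathcal E^*$.

*Proof.* Each of $P$, $Q$ and $E_q'$ solves a stable scalar linear equation with bounded forcing, so it is bounded. By (4), $\dot x_2\to0$. In particular, $\omega=\dot\delta\to0$ at every generator.

The power $P^e$ is a polynomial in $V$, $E_q'$, $\sin(\delta-\theta)$ and $\cos(\delta-\theta)$. These quantities are bounded and their derivatives tend to zero. Hence $P^e$ is bounded and $\dot P^e\to0$.

Let $w$ be the right side of the equation for $\omega$, that is, $P^g-P^e$ or $P_0^g+\zeta-P^e$. Then $\dot w\to0$. Integrating that equation and using $\omega\to0$ gives $\int_t^{t+1}w(s)\,ds\to0$. Since

$$\Big|w(t)-\int_t^{t+1}w(s)\,ds\Big|\le\sup_{s\ge t}|\dot w(s)|,$$

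it follows that $w\to0$.

For the regulated generator this bounds $\zeta$. It also bounds $\delta$, because $\zeta+k_2\delta$ is constant. For the flux-decay generator it gives $P^e\to P^g\ne0$, so $\sin(\delta-\theta)\neq0$ for all large $t$. Hence $\delta-\theta$ eventually stays between two consecutive multiples of $\pi$, and $\delta$ is bounded.

The whole solution is therefore bounded. Condition (M2) holds because $\dot\delta\equiv0$ gives $\omega\equiv0$, and so $\dot\omega\equiv0$ and $\dot\zeta\equiv0$. Theorem 3 completes the proof. ∎

The flux-decay generator in the 9-bus system of [1] has $P^g=1.63$. The detectability claim made there for non-degenerate solutions of that system is therefore correct, provided that any equilibria on $\partial\mathcal D$ are counted.

## VI. Concluding Remarks

The AS-detectability theorem of [1] needs an additional hypothesis, and non-escape is the weakest one possible. On a compact subset of the domain, the corrected theorem follows from one inequality and one open cover, which also give a uniform threshold. The region-of-attraction estimates in [1, Section IV] address a separate problem and were not considered here. The threshold in (5) comes from compactness and is not explicit. Computing it for concrete networks would turn the qualitative criterion into a numerical tolerance on measured frequencies and voltage rates.
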